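\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\h}{h_{\mathrm{fin}}}
\newcommand{\cd}{\mathsf{CDim}}
\newcommand{\nbd}{\mathsf{NBDim}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\slv}{\mathsf{sleeve}}
\newcommand{\eps}{\varepsilon}

\title{The Additive Cost of Privacy in Uniform Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ye showed that a language class has a differentially private uniform generator exactly when its closure dimension $c$ and its nested branching dimension $d$ are finite. Their upper bound on the sample complexity exceeds $c$ by a term exponential in $d$, whereas their lower bound grows like $\log^* d$. They asked for the optimal joint dependence on $d$ and the Helly number $h$. We prove that the exponential term is necessary, and that so is a multiplicative factor $h$. Once $c$ is large, the worst-case sample complexity under $(\eps,\delta)$-differential privacy is
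\[
c+\Theta\!\left(\frac{h\,2^d}{\eps}\log\Bigl(1+\frac{\eps}{\delta}\Bigr)\right).
\]
This holds for all $d\ge2$ when $h=2$, and for general $h$ whenever $d$ exceeds a fixed polynomial in $h$ and $\log^*(d/\delta)$. For the remaining values of $h$, our bounds on the additive term differ by a factor $O(d)$.
\end{abstract}

\section{Introduction}

In language generation~\cite{KM24}, an algorithm is shown examples from an unknown member of a class $\C$ of infinite languages and has to produce unseen examples from the same language. Generation is uniform if one sample size works for all targets and all samples. Without privacy, that sample size is known exactly: it is one more than the closure dimension $\cd(\C)$~\cite{RLT25}.

Wang and Ye~\cite{WY26} determined when uniform generation remains possible under approximate differential privacy~\cite{DMNS06}. A second parameter, the nested branching dimension $\nbd(\C)$, must also be finite. Write $c=\cd(\C)$ and $d=\nbd(\C)$, and let $h=\h(\C)\le d+1$ be the finite-intersection Helly number. The quantitative form of their theorem says that the least sufficient sample size $n$ satisfies
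\begin{equation}\label{eq:old}
\max\{c+1,\ h,\ \Omega(\log^* d)\}\ \le\ n\ \le\ c+O\!\left(\frac{h\,2^d}{\eps}\Bigl(d+\log\frac1{\eps\delta}\Bigr)\right),
\end{equation}
where the lower bound assumes $\delta\le 1/(12n)$. They leave the optimal dependence on $h$ and $d$ open.

The factor $2^d$ in~\eqref{eq:old} counts the states of one particular algorithm, and one might expect a better algorithm to avoid it. This is what happened in private PAC learning, where the dependence on the Littlestone dimension fell from doubly exponential to nearly linear~\cite{MY26}. We therefore ask:
\begin{center}
\emph{How many examples beyond the closure dimension can privacy require?}
\end{center}

\subsection{Main Results}

Throughout, $0<\eps\le1$ and $0<\delta\le1/8$, and all implied constants are absolute. Put
\[
\tau\coloneqq\frac1\eps\ln\Bigl(1+\frac\eps\delta\Bigr),
\]
which is $\Theta(\log(1/\delta)/\eps)$ when $\delta\le\eps^2$. For integers $c\ge0$ and $h,d\ge2$, let $n^*(c,h,d)$ be the largest sample complexity of $(\eps,\delta)$-differentially private uniform generation over all classes with $\cd(\C)\le c$, $\h(\C)\le h$ and $\nbd(\C)\le d$.

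\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $c\ge h2^d\tau$, and either $h=2$ or $d\ge C\,(h\log^*(d/\delta))^8$, then
\[
n^*(c,h,d)=c+\Theta\bigl(h\,2^d\,\tau\bigr).
\]
\end{theorem}

In this range the additive cost of privacy is thus determined up to a constant factor, simultaneously in $h$, $d$, $\eps$ and $\delta$. The theorem combines two bounds. The upper bound is a modest sharpening of~\eqref{eq:old}.

\begin{theorem}\label{thm:upper}
Every class $\C$ with finite closure dimension and finite nested branching dimension has an $(\eps,\delta)$-differentially private uniform generator with sample size $\cd(\C)+O\bigl(\h(\C)\,2^{\nbd(\C)}\,\tau\bigr)$.
\end{theorem}

The lower bound is our main contribution.

\begin{theorem}\label{thm:lower}
Let $c\ge0$ and $h,d\ge2$.
\begin{enumerate}
\item[(a)] $n^*(c,2,d)\ge c+\Omega(\min\{c,\ 2^d\tau\})$.
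\item[(b)] If $d\ge C\,(h\log^*(d/\delta))^8$, then $n^*(c,h,d)\ge c+\Omega(\min\{c,\ h2^d\tau\})$.
\end{enumerate}
Both bounds are witnessed by finite classes and hold even for generators that succeed only with probability $2/3$.
\end{theorem}

Since $\h(\C)\le\nbd(\C)+1$, part~(a) alone places the worst-case additive cost between $\Omega(2^d\tau)$ and $O(d\,2^d\tau)$ for every $h$, provided $c\ge2^d\tau$. In particular, the base $2$ in~\eqref{eq:old} cannot be lowered.

Unlike the lower bound in~\eqref{eq:old}, which applies to every class, ours concern the hardest classes with given parameters. These classes have large closure dimension. Nevertheless, the privacy term can account for almost all of the sample.

\begin{theorem}\label{thm:dominate}
Let $K\ge2$ be an integer, and let $\eps$ and $\delta$ be sufficiently small in terms of $K$. For every $d\ge2$ there is a finite class with $\h(\C)\le2$ and $\nbd(\C)\le d$ whose private sample complexity is $\Omega(2^d\tau/K)$ and exceeds $K\cdot\cd(\C)$.
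\end{theorem}

\subsection{Related Work}

\paragraph*{Language Generation.}
The closest work is~\cite{WY26}. We use its model and its parameters, and our upper bound changes only the selection step of its algorithm. Earlier, Mehrotra, Velegkas, Yu and Zhou~\cite{MVYZ26} studied collections of $k$ languages under pure privacy and showed that the cost beyond the closure dimension is $\widetilde\Theta(k/\eps)$ in the worst case, at constant success probability. Our bounds have the same additive form, but they hold under approximate privacy and depend on dimensions rather than cardinality. A statistical version of private generation is treated in~\cite{LHJG26}.

\paragraph*{Private Learning.}
The $\log^*$ term in~\eqref{eq:old} comes from the interior point problem~\cite{BNSV15}. Stemmer and Tsfadia~\cite{ST26} recently showed that privately finding a point in the top member of a hidden chain, in a suitable intersection-closed family, needs a sample at least linear in the length of the chain. They deduced that private learning can be superlinear in the Littlestone dimension at VC dimension two. Our proof uses neither result.

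\paragraph*{Graphs of Large Girth.}
The obstruction behind our lower bound is the failure of property~A for regular graphs of large girth, due to Willett~\cite{Wil11}. Manurangsi~\cite{Man24} used such graphs in a privacy lower bound for facility location. To encode vertices as datasets we use $\mathbb Z_2$-homology covers, which Arzhantseva, Guentner and \v{S}pakula~\cite{AGS12} and Ostrovskii~\cite{Ost12} used to embed graphs of large girth in Hilbert space and in $\ell_1$. The markers in Section~\ref{sec:sleeves} come from the deterministic coin tossing of Cole and Vishkin~\cite{CV86}. Iterating it to obtain widely spaced markers is standard in distributed computing; see, e.g.,~\cite{CP19}.

\section{Technical Overview}

\subsection{Upper Bound}

The algorithm of~\cite{WY26} turns a sample of size $n$ into a sequence of about $(n-c)/h$ sets, cuts it into at most $2^d+1$ blocks, and selects a block with the exponential mechanism~\cite{MT07}. We shift the weights so that unstable blocks receive weight zero, and we bound the total weight by Jensen's inequality instead of by the longest block. The number of blocks then cancels inside the logarithm.

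\subsection{Lower Bound}

\paragraph*{A task that is hard at every radius.}
Let $G$ be a finite regular graph of large degree and girth. Suppose that, given a vertex $v$, we must output a vertex within distance $r$ of $v$. For a typical edge $uv$, the output on $u$ lies on the side of $u$ and the output on $v$ lies on the side of $v$. Adjacent inputs can therefore be told apart, no matter how large $r$ is. If adjacent vertices are encoded by datasets that differ in $k=\Theta(\tau)$ entries, this contradicts group privacy.

\paragraph*{Exponential dependence.}
We give each vertex $v$ a language. It consists of a finite dataset $S_v$ and an infinite block for every ball of radius $r$ containing $v$. A common center of several balls in a tree can be found by binary search, so the nested branching dimension is only $\log r+O(1)$. We choose the datasets so that vertices at distance more than $2r$ differ in $\Omega(rk)$ entries. The closure dimension then falls short of $|S_v|$ by $\Omega(rk)=\Omega(2^d\tau)$, and yet $S_v$ does not suffice for private generation.

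\paragraph*{The factor $h$.}
To gain a further factor $h$, we add regions, called spiders, that cover every subtree with $\Omega(hr)$ edges. The difficulty is to do so while raising the dimension by only $O(1)$. We view the dimension as the length of a game, in which ruling out the spiders separately would take too many rounds. Instead we run the start of the binary search with a third kind of region, called tubes. Against tubes, the adversary must either open many long branches, which rules out the spiders for free, or speed up the search enough to pay for them.

\section{Preliminaries}

We write $\log$ for the binary logarithm and $\hat S$ for the set of entries of a sequence $S$.

\subsection{Private Uniform Generation}

A language is an infinite subset of a countable set $\X$. A \emph{uniform generator} for $\C$ with sample size $n$ is a randomized algorithm that, given any sequence $S$ of $n$ distinct elements of any $L\in\C$, outputs an infinite subset of $L\setminus\hat S$ with probability one. An algorithm $\A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\A(S)\in O]\le e^\eps\Pr[\A(S')\in O]+\delta$ for all events $O$ and all $S,S'\in\X^n$ that differ in one entry. By iteration, inputs that differ in at most $k$ entries satisfy
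\begin{equation}\label{eq:group}
\Pr[\A(S)\in O]\le e^{k\eps}\Pr[\A(S')\in O]+\delta\,\frac{e^{k\eps}-1}{e^\eps-1}.
\end{equation}
The \emph{sample complexity} of $\C$ is the least sample size of an $(\eps,\delta)$-differentially private uniform generator.

\subsection{Closure, Nested Branching and the Helly Property}

If a nonempty finite set $T$ lies in some language of $\C$, its \emph{closure} is the intersection of all languages of $\C$ containing it. The dimension $\cd(\C)$ is the supremum of $|T|$ over such sets with finite closure. If there are none, it is $0$ when $\bigcap\C$ is finite and $-1$ otherwise.

In a \emph{nested branching tree}, every node is labeled by an infinite set that is an intersection of languages of $\C$. Labels shrink from parent to child, and the labels of the children of each internal node have finite intersection. The tree has depth $d$ if all root-to-leaf paths have $d$ nodes, and $\nbd(\C)$ is the supremum of the possible depths. Finally, $\h(\C)$ is the least $h\ge1$ such that every nonempty subfamily of $\C$ with finite intersection contains at most $h$ languages whose intersection is already finite.

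\section{Upper Bound}

We quote two results of Wang and Ye. The first collects the properties of their profile blocks. It is Lemma~5.15 of~\cite{WY26} together with the utility part of the proof of their Theorem~5.16.

\begin{lemma}[\cite{WY26}]\label{lem:blocks}
Let $0\le\cd(\C)<n$ and $B=2^{\nbd(\C)}+1<\infty$. To every $S\in\X^n$ one can assign nonnegative integers $\lambda_S(1),\dots,\lambda_S(B)$ with sum $\lceil(n-\cd(\C))/\h(\C)\rceil$, and an infinite set $\gamma_S(j)\subseteq\X$ for each $j$ with $\lambda_S(j)>0$, so that the following hold.
\begin{enumerate}
\item If $S$ consists of $n$ distinct elements of $L\in\C$, then every $\gamma_S(j)$ is contained in $L$.
\item If $S,S'$ differ in one entry, then $|\lambda_S(j)-\lambda_{S'}(j)|\le2$ for all $j$, and $\gamma_S(j)=\gamma_{S'}(j)$ whenever $\lambda_S(j)>2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.17]{WY26}}]\label{lem:exclude}
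Let $\A$ be $(\eps,\delta')$-differentially private with almost surely infinite output on every input. For every $\eta>0$, some $(\eps,\delta'+\eta)$-differentially private algorithm runs $\A(S)$ and almost surely returns an infinite subset of $\A(S)\setminus\hat S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\cd(\C)=-1$, apply Lemma~\ref{lem:exclude} to the constant output $\bigcap\C$. Otherwise, set
\[
w(t)=\max\{e^{\eps(t-2)/4}-1,\,0\},\qquad t_0=\Bigl\lceil2+\frac4\eps\ln\Bigl(1+\frac{6\eps}\delta\Bigr)\Bigr\rceil=O(\tau),
\]
and $n=\cd(\C)+\h(\C)Bt_0$. Let $\A(S)$ return $\gamma_S(j)$ with probability $w(\lambda_S(j))/Z_S$, where $Z_S=\sum_jw(\lambda_S(j))$. The numbers $\lambda_S(j)$ have average $t_0$ and $w$ is convex. Hence $Z_S\ge Bw(t_0)\ge6\eps B/\delta$ for every $S$.

Let $S,S'$ differ in one entry. For an event $O$, let $Z_S(O)$ be the total weight of the indices $j$ with $\gamma_S(j)\in O$. An index of positive weight has $\lambda_S(j)>2$, so it gives the same output under $S'$. Moreover $w(t+2)\le e^{\eps/2}w(t)+\eps$ for all $t$. Therefore
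\[
Z_S(O)\le e^{\eps/2}Z_{S'}(O)+\eps B
\qquad\text{and}\qquad
Z_{S'}\le e^{\eps/2}Z_S+\eps B.
\]
Dividing by $Z_S$ gives
\[
\Pr[\A(S)\in O]\le e^{\eps/2}\Bigl(e^{\eps/2}+\frac\delta6\Bigr)\Pr[\A(S')\in O]+\frac\delta6\le e^\eps\Pr[\A(S')\in O]+\frac\delta2 .
\]
On a valid sample, every possible output is an infinite subset of the target. Lemma~\ref{lem:exclude} with $\eta=\delta/2$ finishes the proof.
\end{proof}

\section{Lower Bound}

We first reduce the lower bound to the construction of certain set systems on graphs. We then give two such constructions.

\subsection{Region Systems}

Let $G$ be a finite graph and let $\R$ be a family of nonempty vertex sets, called \emph{regions}. A set of vertices is \emph{covered} if some region contains it.

The \emph{covering game}, a relative of learning with equivalence queries~\cite{Ang88}, is played as follows. An adversary begins by naming a vertex. In each round, the player proposes a region and the adversary answers by naming a vertex outside it. The adversary must keep the set of all named vertices covered, and the game ends when no such answer exists.

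\begin{definition}[Region System]
The family $\R$ is an $(N,h,d,\Delta)$-system on $G$ if:
\begin{enumerate}
\item[(R1)] every subtree of $G$ with fewer than $N$ edges is covered;
\item[(R2)] every uncovered set has an uncovered subset of size at most $h$;
\item[(R3)] the player has a strategy under which at most $d$ vertices are named;
\item[(R4)] any two vertices of a region are at distance at most $\Delta$.
\end{enumerate}
\end{definition}

We always take the girth of $G$ to exceed $100\Delta$. Every ball of radius $10\Delta$ then induces a tree whose distances agree with those of $G$. The configurations we reason about lie in such a ball, so we use tree terminology freely and write $[u,v]$ for the path from $u$ to $v$.

\subsection{Encoding Vertices by Datasets}

\begin{lemma}\label{lem:encode}
Let $D\ge3$, $k,N\ge1$ and $n\ge m\ge1$ be integers with
\begin{equation}\label{eq:lll}
\binom nm\Bigl(\frac mn\Bigr)^{kN}\le D^{-3N}.
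\end{equation}
For every $g$, there are a finite $D$-regular graph $G$ of girth greater than $g$ and sequences $S_v$ of length $n$, one for each vertex $v$, such that:
\begin{enumerate}
\item different positions use disjoint alphabets;
\item if $u$ and $v$ are adjacent, then $S_u$ and $S_v$ differ in at most $k$ positions;
\item if $F$ is a nonempty vertex set and the sequences $S_v$, $v\in F$, all agree in more than $n-m$ positions, then $F$ lies in a subtree of $G$ with fewer than $N$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
By the theorem of Erd\H{o}s and Sachs~\cite{ES63}, there is a finite connected $D$-regular graph $G_0$ of girth greater than $\max\{g,N\}$. For every edge $f$ of $G_0$, let $I_f\subseteq[n]$ be the set of values of $k$ independent uniform draws.

Call a subtree with $N$ edges bad if the union of the sets $I_f$ over its edges has fewer than $m$ elements. By~\eqref{eq:lll}, each subtree is bad with probability at most $D^{-3N}$. A subtree with $N$ edges is traced by a closed walk of length $2N$ from any of its vertices. So it shares an edge with at most $ND^{2N}$ such subtrees, itself included. Since $e\cdot D^{-3N}\cdot ND^{2N}\le1$, the Lov\'asz local lemma~\cite{EL75} gives a choice with no bad subtree. Fix one, and let $E_i=\{f:i\in I_f\}$.

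Let $G$ be the $\mathbb Z_2$-homology cover of $G_0$. Explicitly, fix a vertex $u_0$ of $G_0$. The vertices of $G$ are the pairs $(u,A)$ in which $A$ is a set of edges of $G_0$ whose set of odd-degree vertices is $\{u\}\triangle\{u_0\}$. For each edge $uu'$ of $G_0$, join $(u,A)$ to $(u',A\triangle\{uu'\})$. Then $G$ is a finite covering graph of $G_0$, so it is $D$-regular and has girth greater than $g$. Let the $i$-th entry of $S_{(u,A)}$ be $(i,A\cap E_i)$. The first property is clear. The second holds because crossing an edge above $f$ changes only the positions in $I_f$.

For the third property, fix $(u,A)\in F$ and let $U$ be the union of the sets $A\triangle A'$ over $(u',A')\in F$. The sequences all agree in position $i$ exactly when $U\cap E_i=\varnothing$. Thus $|\bigcup_{f\in U}I_f|<m$, and $U$ contains no subtree with $N$ edges. As the girth of $G_0$ exceeds $N$, the set $U$ is a forest. Each $A\triangle A'$ is a subset of this forest whose set of odd-degree vertices is $\{u\}\triangle\{u'\}$, so it is the path from $u$ to $u'$ in $U$. Hence $U$, together with $u$, is a tree with fewer than $N$ edges. Its lift through $(u,A)$ contains $F$.
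\end{proof}

\subsection{From Region Systems to Language Classes}

From now on, fix
\[
k=\Bigl\lfloor\frac1\eps\ln\Bigl(1+\frac\eps{4\delta}\Bigr)\Bigr\rfloor,\qquad D=\lceil5e^{k\eps}\rceil .
\]
The quantity inside the floor is at least $\ln3$ and at least $\tau/4$. Consequently,
\begin{equation}\label{eq:kD}
k\ge\max\{1,\tau/8\},\qquad 6\le D\le3/\delta,\qquad \ln D\le2+k\eps\le3k.
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that every finite $D$-regular graph of girth greater than $100\Delta$ carries an $(N,h,d,\Delta)$-system. Let $n\ge m\ge1$ satisfy~\eqref{eq:lll}, and let $c\ge n-m$. Then there is a finite class $\C$ with $\cd(\C)\le c$, $\h(\C)\le h$ and $\nbd(\C)\le d$ for which no $(\eps,\delta)$-differentially private algorithm with sample size at most $c+m$ generates successfully with probability at least $2/3$ on every valid input.
\end{lemma}

\begin{proof}
Take $G$ and $(S_v)$ from Lemma~\ref{lem:encode} with $g=100\Delta$, and let $\R$ be a system on $G$. Append the same $c-(n-m)$ new symbols to every $S_v$, so that its length becomes $c+m$. The example space consists of the finitely many symbols that occur in these sequences and a separate infinite \emph{block} $\{Y\}\times\mathbb N$ for each region $Y$. Let $\C$ consist of the languages
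\[
L_v=\hat S_v\cup\bigcup_{Y\in\R:\ v\in Y}\{Y\}\times\mathbb N .
\]
They are infinite by (R1). An intersection $\bigcap_{v\in F}L_v$ is infinite if and only if $F$ is covered. Hence (R2) gives $\h(\C)\le h$.

\emph{Closure dimension.} Let $T$ have finite closure. A language that meets a block contains it, so $T$ meets no block. The set $F=\{v:T\subseteq\hat S_v\}$ is uncovered, and by (R1) it lies in no subtree with fewer than $N$ edges. So the padded sequences $S_v$, $v\in F$, all agree in at most $c$ positions. Each element of $T$ occupies a different such position, which gives $|T|\le c$.

\emph{Nested branching dimension.} A nested branching tree yields a strategy for the adversary. It starts at the root and names a vertex $v$ such that $L_v$ contains the root label. Suppose the player proposes $Y$ while the adversary is at an internal node. The child labels have finite intersection, so one of them does not contain the block of $Y$. That label is an intersection of languages, so it lies in some $L_v$ with $v\notin Y$. The adversary names $v$ and moves to this child. The current label is infinite and lies in the language of every named vertex, so the named set stays covered. By (R3), the depth is at most $d$.

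\emph{Privacy.} Suppose that an algorithm as in the statement exists. Run it on the prefix of $S_v$ of the required length, which is a valid sample from $L_v$. Fix an enumeration of the example space and a vertex in each region. Let $Z_v$ be the fixed vertex of the region whose block contains the first block element of the output, or a default vertex if there is no such element. An infinite subset of $L_v$ meets a block, and it meets only blocks of regions containing $v$. By (R4), $\Pr[\dist(Z_v,v)\le\Delta]\ge2/3$.

For adjacent $u,v$, let
\[
H_{uv}=\{z:\dist(z,u)\le\Delta\text{ and }\dist(z,v)=\dist(z,u)+1\}.
\]
Because of the girth, a vertex $z$ within distance $\Delta$ of $u$ lies in $H_{uv}$ for at least $D-1$ neighbors $v$ of $u$. For the same reason, given $v$ and $z$, at most one neighbor $u$ of $v$ has $z\in H_{uv}$. Now apply~\eqref{eq:group} to the inputs of $u$ and $v$ and the event that the decoded vertex is in $H_{uv}$. The additive term is at most $1/4$ by the choice of $k$. Averaging over all ordered adjacent pairs $(u,v)$ gives
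\[
\frac59\le\frac23\Bigl(1-\frac1D\Bigr)\le\frac{e^{k\eps}}D+\frac14\le\frac9{20},
\]
a contradiction.
\end{proof}

\subsection{Balls}

Fix an integer radius $r\ge1$. The \emph{slack} of a pair of vertices $(a,a')$ is $\sigma=2r-\dist(a,a')$. Its \emph{midpoint} is the vertex $z\in[a,a']$ at distance $\lfloor\dist(a,a')/2\rfloor$ from $a$. Both $a$ and $a'$ are at distance at least $r-(\sigma+1)/2$ from $z$. For any vertex $y$, one of $[y,a]$ and $[y,a']$ passes through $z$. Hence
\begin{equation}\label{eq:mid}
\max\{\dist(y,a),\dist(y,a')\}\ge\dist(y,z)+r-\frac{\sigma+1}2 .
\end{equation}
To \emph{update} the pair with $y$ is to replace it by the pair whose first member is $y$ and whose second member is whichever of $a,a'$ is farther from $y$. By~\eqref{eq:mid}, for every integer $x$ the new slack $\sigma'$ satisfies
\begin{equation}\label{eq:halve}
\dist(y,z)>r-x\quad\Longrightarrow\quad\sigma'\le\frac{\sigma-1}2+x .
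\end{equation}
In a \emph{ball round}, the player proposes the ball of radius $r$ around the midpoint of the current pair and updates the pair with the answer. By~\eqref{eq:halve} with $x=0$, we then have $\sigma'+1\le(\sigma+1)/2$ and $\sigma'\le\sigma/2$.

\begin{lemma}\label{lem:balls}
In a graph of girth greater than $200r$, a nonempty set lies in a ball of radius $r$ if and only if its diameter is at most $2r$. If $r=2^{d-1}-1$, these balls form a $(2^d-1,\,2,\,d,\,2r)$-system.
\end{lemma}

\begin{proof}
Let $F$ have diameter at most $2r$, and let $(a,a')$ be a farthest pair of $F$, with slack $\sigma\ge0$. A vertex of $F$ outside the ball around the midpoint would give a pair of slack at most $(\sigma-1)/2<\sigma$. So this ball contains $F$. The converse is clear, and (R1), (R2) and (R4) follow.

For (R3), the player starts with the pair $(v,v)$, where $v$ is the first named vertex, and plays ball rounds. Initially $\sigma+1=2^d-1$. After $d$ answers the slack would be negative and the named set uncovered. So there are at most $d-1$ answers.
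\end{proof}

This is all that Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:dominate} need. The next two subsections supply the factor $h$.

\subsection{Markers and Sleeves}\label{sec:sleeves}

Let $G$ be $D$-regular with girth greater than $100\Delta$, where $\Delta\ge2r$.

\begin{lemma}\label{lem:markers}
There is a power of two $\kappa\ge4$, depending only on $r$ and $D$ and of size $O(\log^*(rD))$, with the following property. For every power of two $s\le r$, some directed paths of length $W=(\kappa-2)s$ in $G$ can be declared \emph{marked} so that, along every directed path $v_0,\dots,v_t$, the indices $j\in[W,t]$ for which $v_{j-W},\dots,v_j$ is marked
\begin{enumerate}
\item are at least $s$ apart, and
\item include one of any $2s$ consecutive integers in $[W,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the result of Cole and Vishkin~\cite{CV86} in the following form. Given a two-way infinite sequence of colors from $[Q]$ in which consecutive colors differ, a shift-invariant rule selects a set of positions with all gaps equal to $2$ or $3$, and it decides each position from the colors within distance $O(\log^*Q)$.

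Greedily color $G$ with $Q=D^{2r+1}$ colors so that distinct vertices within distance $2r$ receive different colors. Consider a two-way infinite non-backtracking walk, and initially select all of its positions. Suppose the current gaps lie in $[b,2b)$, where $b<s$ is a power of two. Consecutive selected positions have different colors, so the rule can be applied to them. The resulting gaps lie in $[2b,6b)$. In each gap of length at least $4b$, also select the position at offset $2b$. Now all gaps lie in $[2b,4b)$. This step looks a further distance $O(b\log^*Q)$ along the walk.

After $\log s$ steps the gaps lie in $[s,2s)$, and each position is decided by the walk within distance $O(s\log^*Q)$. Choose $\kappa$ so that this distance is at most $W/2$. Mark a directed path of length $W$ if its middle position is selected. Every directed path extends to a two-way infinite non-backtracking walk, so both properties hold.
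\end{proof}

Markers let us define a rounded version of the neighborhood of a subtree.

\begin{definition}[Sleeve]
Fix an integer $\rho\ge1$ and a power of two $s$ with $\rho+\kappa s\le r$, and use the marking at scale $s$. A nonempty subtree $R$ \emph{rejects} a vertex $y$ if some shortest path from a vertex of $R$ to $y$ contains a marked path, directed toward $y$, whose last vertex $w$ satisfies $w\notin R$ and $\dist(w,y)\ge\rho$. We call $w$ a \emph{witness}. The set of vertices not rejected by $R$ is $\slv(R)$.

For $b\ge2$ and $\ell\le\Delta$, call $R$ \emph{admissible} if it has at most $b$ leaves and at most $\ell$ edges. The family $\Sl(\rho,s,b,\ell)$ consists of the sleeves of the admissible subtrees.
\end{definition}

For every admissible $R$,
\begin{equation}\label{eq:sandwich}
\{y:\dist(y,R)\le\rho\}\ \subseteq\ \slv(R)\ \subseteq\ \{y:\dist(y,R)\le\rho+\kappa s\}.
\end{equation}
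The first inclusion holds because a witness for $y$ is strictly closer to $y$ than $R$ is. For the second, let $\dist(y,R)>\rho+\kappa s$. A shortest path from $R$ to $y$ contains a marked path that ends at an index in $[W,\kappa s)$, and its last vertex is a witness.

Let $a,a'$ be vertices with $2(\rho+\kappa s)\le\dist(a,a')\le\Delta$ and midpoint $z$. The \emph{growth process} starts from $R=\{z\}$. A step takes a vertex within distance $\Delta$ of $a$ that the current tree rejects, and adds the path from $R$ to a witness. Steps are taken only while $R$ is admissible, so $R$ never has more than $b+1$ leaves.

\begin{lemma}\label{lem:growth}
Let $R$ result from $t\ge1$ steps of the growth process.
\begin{enumerate}
\item $R$ contains at least $t$ marked paths.
\item For each leaf $w$ of $R$ there is a vertex $y(w)$, equal to $a$, to $a'$ or to a vertex used in a step, whose nearest vertex in $R$ is $w$ and which satisfies $\dist(w,y(w))\ge\rho$.
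\item Every admissible tree whose sleeve contains $a$, $a'$ and all the $y(w)$ contains $R$. In particular, if $R$ is not admissible, no member of $\Sl(\rho,s,b,\ell)$ contains all these vertices.
\item If $R$ has exactly three leaves, no path with at most $\Delta$ edges is within distance $\rho$ of all three vertices $y(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Root the ambient tree at $z$. Consider a step from a tree $R_0$ with rejected vertex $y$ and witness $w$, and let the marked path $\mu$ lie on $[u,y]$ with $u\in R_0$. Since $R_0$ is connected, contains $z$ and omits $w$, it contains no descendant of $w$. So $[u,y]$ enters $w$ from its parent, and $y$ is a descendant of $w$. The new tree contains $[u,w]$ and hence $\mu$, whereas $R_0$ does not contain $\mu$. This proves (1).

Every leaf $w\ne z$ of $R$ was the witness of some step, and we let $y(w)$ be the vertex rejected in that step. If $z$ is a leaf, one of $a,a'$ lies in a direction from $z$ that $R$ does not use, and we let $y(z)$ be that vertex. This proves (2).

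For (3), let $R^+$ be such a tree. If $z\notin R^+$, then $z$ separates $R^+$ from one of $a,a'$. That vertex is at distance more than $\rho+\kappa s$ from $R^+$, contradicting~\eqref{eq:sandwich}. So $z\in R^+$. Inductively, suppose $R_0\subseteq R^+$ before a step as above. Some leaf $w'$ of $R$ equals $w$ or descends from it. Then $y(w')$ is a descendant of $w$ at distance at least $\rho$, and $[u,y(w')]$ contains $\mu$. Since $u\in R^+$ and $R^+$ does not reject $y(w')$, we get $w\in R^+$. By connectivity, $R^+$ contains the new tree. The last assertion of (3) holds because subtrees of admissible trees are admissible.

For (4), let $o$ be the branch vertex of $R$. The three vertices $y(w)$ lie in three different directions from $o$, each at distance more than $\rho$. A path enters at most two of these directions.
\end{proof}

In the covering game, say that a family of regions is \emph{eliminated} once none of its members contains all named vertices.

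\begin{lemma}\label{lem:eliminate}
Suppose that the regions satisfy (R4) and include $\Sl(\rho,s,b,\ell)$. Once two named vertices are at distance at least $2(\rho+\kappa s)$, the player can eliminate this family, or end the game, within $b^2\ell/s+1$ rounds.
\end{lemma}

\begin{proof}
Start the growth process from these two vertices. While $R$ is admissible, propose $\slv(R)$ and use the answer for a step. Every directed path in an admissible tree lies on one of at most $b^2$ directed leaf-to-leaf paths, and each of those contains at most $\ell/s$ marked paths. By Lemma~\ref{lem:growth}(1), $R$ is inadmissible after at most $b^2\ell/s+1$ steps. Lemma~\ref{lem:growth}(3) then applies.
\end{proof}

\subsection{The Helly Factor}

\begin{lemma}\label{lem:helly}
There is an absolute constant $C_1$ such that the following holds. Let $q\ge1$ be an integer, let $r$ be a power of two with $\log r\ge C_1q^8\kappa^3$, and put $\Delta=(q+6)r$. Then every finite $D$-regular graph of girth greater than $100\Delta$ carries a $(qr,\ 8q+9,\ \log r+11,\ \Delta)$-system.
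\end{lemma}

Let $M=512q^3\kappa+1$, let $P$ be the least power of two with $P\ge4qM$, and let $p=32P$. Thus $P=O(q^4\kappa)$. For $0\le i\le P$, set
\[
U_i=\frac{2r}{2^i},\qquad x_i=\frac{U_i}p,\qquad s_i=\frac{x_i}{2\kappa}.
\]
If $C_1$ is large enough, all of these, as well as $r/(8\kappa)$, are integer powers of two. The system has three kinds of regions:
\begin{itemize}
\item the \emph{balls} of radius $r$;
\item the \emph{spiders} $\Sl\bigl(r/8,\ r/(8\kappa),\ 8q,\ qr\bigr)$;
\item for $0\le i<P$, the \emph{tubes} $\T_i=\Sl(r-x_i,\ s_i,\ 2,\ 2U_i)$.
\end{itemize}
By~\eqref{eq:sandwich}, a spider lies within distance $r/4$ of its tree, and a tube in $\T_i$ lies within distance $r-x_i+\kappa s_i=r-x_{i+1}$ of its path. This gives (R4). Together with Lemma~\ref{lem:growth}(3) and~(4), it also gives the following.
\begin{quote}
$(\ast)$ If the growth process for $\T_j$ reaches three leaves, then no member of $\T_0\cup\dots\cup\T_j$ contains $a$, $a'$ and the three vertices $y(w)$.
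\end{quote}
We check the other three properties in turn.

\begin{proof}[Proof of (R1)]
Let $A$ be a subtree with fewer than $qr$ edges. Let $R$ be a minimal subtree of $A$ such that all of $A$ is within distance $r/8$ of $R$. If $R$ has an edge, minimality implies that a path of length $r/8$ in $A$ hangs off each leaf of $R$. These paths are edge-disjoint, so $R$ has at most $8q$ leaves. By~\eqref{eq:sandwich}, the spider $\slv(R)$ contains $A$.
\end{proof}

\begin{proof}[Proof of (R2)]
Let $F$ be uncovered, and let $(a,a')$ be a farthest pair of $F$, at distance $\omega$. By Lemma~\ref{lem:balls}, $\omega>2r$, so no ball contains both $a$ and $a'$. If $\omega>\Delta$, this pair is already uncovered. Assume $\omega\le\Delta$.

No sleeve in the system contains $F$. For each sleeve family we can therefore run the growth process from $(a,a')$, using vertices of $F$, until the tree is inadmissible. By Lemma~\ref{lem:growth}(3), the pair and at most $8q+1$ further vertices of $F$ rule out all spiders. Likewise, three further vertices rule out any one family $\T_i$.

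Tubes in $\T_i$ have diameter at most $2r+2U_i$. Let $j<P$ be the largest index with $\omega\le2r+2U_j$. The pair alone rules out all $\T_i$ with $i>j$, and it rules out all tubes if there is no such $j$. Spend three vertices on $\T_j$. If $j\ge1$, consider the final tree for $\T_{j-1}$. Were it a path, it would have more than $2U_{j-1}$ edges, and Lemma~\ref{lem:growth}(2) would give
\[
\omega>2U_{j-1}+2(r-x_{j-1})\ge2r+2U_j .
\]
So it has three leaves, and by $(\ast)$ three vertices rule out $\T_0,\dots,\T_{j-1}$. Altogether we have used at most $2+(8q+1)+6=8q+9$ vertices.
\end{proof}

\begin{proof}[Proof of (R3)]
The player keeps a pair $(a,a')$ of named vertices, with slack $\sigma$ and midpoint $z$. Initially both members are the first named vertex and $\sigma=2r$. The strategy has five phases. We first analyze it assuming that no two named vertices are at distance more than $2r$ during Phases 1--4. The other case is treated at the end.

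\medskip\noindent\emph{Phase 1: searching with tubes.}
While $\sigma>U_P$, choose $i$ with $U_{i+1}<\sigma\le U_i$. Let $R$ be the part of $[a,a']$ within distance $U_i$ of $z$. Propose $\slv(R)\in\T_i$ and update the pair with the answer $y$.

By~\eqref{eq:sandwich}, $\dist(y,R)>r-x_i$. Since $x_i<2\sigma/p$, inequality~\eqref{eq:halve} gives
\begin{equation}\label{eq:round}
\sigma'\le\frac\sigma2\Bigl(1+\frac4p\Bigr)\le\frac9{16}\,\sigma .
\end{equation}
So the index $i$ never decreases, and the phase has at most $2P$ rounds. Suppose the vertex of $[a,a']$ nearest to $y$ were outside $R$. Then $\dist(y,z)>r-x_i+U_i$, and~\eqref{eq:halve} would give $\sigma'<0$, against our assumption. Hence
\begin{equation}\label{eq:far}
\dist(y,[a,a'])>r-x_i .
\end{equation}

For the analysis, we divide the phase into epochs. Within an epoch, let $A$ be the tree spanned by the pair held at its start and the answers received since. A round with index $i$ and answer $y$ is \emph{fresh} if $\dist(y,A)>r-x_i$, where $A$ is the tree before the round. Otherwise it is \emph{stale}, and it ends the epoch. By~\eqref{eq:far}, the first round of every epoch is fresh.

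We claim that a stale round and the round before it together shrink the slack by a factor of at least $8$. Let $(a,a')$ be the pair just before the stale round, so that $a$ is the previous answer. Let $A^-$, $i^-$ and $\sigma^-$ be the tree, index and slack at the start of the previous round. Let $u$ be the vertex of $A^-$ nearest to $a$. The previous round was fresh, so $\dist(a,u)>r-x_{i^-}$. Since $a'\in A^-$, we have $u\in[a,a']$ and $A=A^-\cup[a,u]$. By~\eqref{eq:far} and staleness, the vertex of $A$ nearest to $y$ is not on $[a,a']$, so it lies in $A^-$. Thus $[y,a]$ passes through $u$, and~\eqref{eq:far} gives
\[
\dist(y,a)=\dist(y,u)+\dist(u,a)>2r-x_i-x_{i^-}.
\]
Therefore $\sigma'<2x_{i^-}<4\sigma^-/p\le\sigma^-/8$, as claimed.

Suppose the phase has $t_1$ rounds, of which $f$ are stale. The pairs of rounds in the claim are disjoint, and $(1+4/p)^{2P}<2$. With~\eqref{eq:round}, the slack at the end of the phase satisfies
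\begin{equation}\label{eq:gain}
\sigma\le4r\cdot2^{-t_1-f}.
\end{equation}

\medskip\noindent\emph{Phase 2: eliminating the spiders.}
If the spiders are already eliminated, skip this phase. Otherwise, eliminate them by Lemma~\ref{lem:eliminate}, which applies because $\dist(a,a')\ge r$. This takes at most $M$ rounds, during which the pair is not updated.

We show that Phase 1 has paid for these rounds. Suppose some spider contains all vertices named up to the end of Phase 1. After $j$ fresh rounds of an epoch, the tree $A$ has at least $j(r-x_0)\ge15jr/16$ edges. On the other hand, $A$ is spanned by at most $j+2$ vertices, each within distance $r/4$ of a fixed tree with at most $qr$ edges. Hence
\[
\frac{15}{16}\,jr\le qr+(j+2)\frac r4,
\]
which gives $j<3q$. So every epoch has at most $3q$ rounds, and $t_1\le3q(f+1)$.

If $f\ge M$, then~\eqref{eq:gain} gives $\sigma\le4r\cdot2^{-t_1-M}$. If $f<M$, then $t_1+M\le4qM\le P$, and the same bound follows from $\sigma\le U_P$. Whether or not Phase 2 is skipped, the total number $t$ of rounds played by its end therefore satisfies $t\le3P$ and
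\begin{equation}\label{eq:invariant}
\sigma\le4r\cdot2^{-t}.
\end{equation}

\medskip\noindent\emph{Phase 3: reducing the slack.}
Write $s=s_{P-1}$ and $x=x_{P-1}=2\kappa s$. Play ball rounds until $\sigma\le s$. Since $U_P=p\kappa s$, this takes at most $\log(p\kappa)$ rounds. We include them in $t$, and~\eqref{eq:invariant} continues to hold.

\medskip\noindent\emph{Phase 4: eliminating the tubes.}
Keep the pair fixed and start the growth process for $\T_{P-1}$, for which $\rho=r-x$. This is allowed because $\dist(a,a')\ge2r-s\ge2(\rho+\kappa s)$. Both $a$ and $a'$ are at distance at least $r-s$ from $z$. By Lemma~\ref{lem:markers}, each of $[z,a]$ and $[z,a']$ contains a marked path that ends at a distance in $(x-3s,\,x-s]$ from $z$. The last vertices of these marked paths are witnesses for $a$ and $a'$. So two steps, which cost no rounds, make $R$ the path between these two witnesses.

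Now repeatedly propose $\slv(R)$ and use the answer for a step, until $R$ has three leaves. Every answer $y$ is within distance $2r$ of $a$ and of $a'$, so~\eqref{eq:mid} gives $\dist(y,z)\le r+s$. Its witness lies on $[z,y]$ and is therefore within distance $x+s$ of $z$. As long as $R$ is a path, it has at most $2(x+s)\le2U_{P-1}$ edges and is admissible. A step that keeps $R$ a path prolongs one of its two ends. The old and the new end both terminate marked paths on the same path directed away from $z$, so the end moves by at least $s$. Each end can thus be prolonged at most three times. After at most seven rounds $R$ has three leaves, and by $(\ast)$ all tubes are eliminated. We do not include these rounds in $t$.

\medskip\noindent\emph{Phase 5: finishing the search.}
Play ball rounds. Only balls can still cover the named vertices, so the slack must stay nonnegative. For large $C_1$ we have $t\le3P+\log(p\kappa)\le\log r$, and then~\eqref{eq:invariant} gives $\sigma+1\le8r\cdot2^{-t}$. Hence this phase has at most $\log r+3-t$ answers. The number of named vertices is at most
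\[
1+t+7+(\log r+3-t)=\log r+11 .
\]

\medskip\noindent\emph{The remaining case.}
Suppose that at some moment in Phases 1--4 two named vertices are at distance more than $2r$. At most $3P+\log(p\kappa)+7$ rounds have been played, and the balls are eliminated. The player abandons the phases and applies Lemma~\ref{lem:eliminate} to the spiders and then to each tube family. This takes at most $M+P(16p\kappa+1)$ further rounds and ends the game. The number of named vertices is $O(P^2\kappa)=O(q^8\kappa^3)$, which is at most $\log r$ for large $C_1$.
\end{proof}

This completes the proof of Lemma~\ref{lem:helly}.

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), Lemma~\ref{lem:balls} provides systems with $N=2^d-1$. For (b), we may assume $h\ge17$, since otherwise (a) suffices. Take $q=\lfloor(h-9)/8\rfloor$ and $r=2^{d-11}$. By~\eqref{eq:kD}, $\kappa=O(\log^*(d/\delta))$, so the hypothesis of Lemma~\ref{lem:helly} holds when $C$ is large enough. It provides $(N,h,d,\Delta)$-systems with $N=qr=\Omega(h2^d)$.

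In both cases, let $K_0=2^{28}>e^{19}$. If $c<K_0$, take two languages that share exactly $c$ points. This class has closure dimension $c$, Helly number $2$ and nested branching dimension $1$. No infinite set lies in both languages, so $c+1$ examples are needed, which is enough for the claim.

Otherwise, put $m=\min\{\lfloor c/K_0\rfloor,\lfloor kN/2\rfloor\}\ge1$ and $n=K_0m\le c$. By~\eqref{eq:kD},
\[
\binom nm\Bigl(\frac mn\Bigr)^{kN}\le(eK_0)^mK_0^{-kN}\le\Bigl(\frac e{K_0}\Bigr)^{kN/2}\le e^{-9kN}\le D^{-3N}.
\]
Lemma~\ref{lem:reduction} gives a class that needs more than $c+m=c+\Omega(\min\{c,N\tau\})$ examples.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:dominate}]
Since $k\to\infty$ as $\eps,\delta\to0$, we may assume $\eps\le1/(12K)$ and $k\ge24K^2$. Then~\eqref{eq:kD} gives $\ln D\le k/(6K)$. Let $N=2^d-1$, $c=\lfloor kN/(2K^2)\rfloor\ge1$, $n=Kc$ and $m=n-c$. Then
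\[
\binom nm\Bigl(\frac mn\Bigr)^{kN}\le2^ne^{-kN/K}\le e^{-kN/(2K)}\le D^{-3N}.
\]
Lemmas~\ref{lem:reduction} and~\ref{lem:balls} give a class with closure dimension at most $c$ that needs more than $Kc=\Omega(2^d\tau/K)$ examples.
\end{proof}

\section{Discussion}

We have shown that the term $h2^d$ in the bound of Wang and Ye is a feature of private uniform generation and cannot be removed by a better algorithm. Two regimes are not settled here.

\paragraph*{Small closure dimension.}
The additive term in Theorem~\ref{thm:lower} is capped by $c$. We rule out every upper bound of the form $c+o(2^d)\,\tau$, but we do not rule out a bound of the form $\operatorname{poly}(c,d)\cdot\tau$. In particular, we do not know whether classes of closure dimension $0$ can require a sample superpolynomial in $d$.

\paragraph*{Large Helly number.}
We prove that the factor $h$ is necessary only when $d$ is polynomially larger than $h\log^*(d/\delta)$, and we have not optimized the exponent. Outside this range, for $c\ge2^d\tau$, the additive cost lies between $\Omega(2^d\tau)$ and $O(h2^d\tau)$. It is open whether it reaches order $d\,2^d\tau$ when $h$ is proportional to $d$.

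\end{document}
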